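# THE ENTROPY MAXIMIZING ESTIMATOR OF A NORMAL MEAN MATRIX: ITS RANK AND ITS RISK

Claude

*Autonomous unpublished manuscript*

## Summary

Akaike's extension of the method of maximum likelihood is applied to the mean of a $p\times k$ normal matrix with independent entries of unit variance, $p>k$. The resulting estimator selects its rank by an explicit rule. It is minimax for all linear combinations of the columns at once if $p\ge 2k+4$, which is exactly the range in which Stein's unbiased estimate of risk proves this. It does not have this property if $p<k+1+\sqrt k$.

## 1. Introduction

Akaike [1] obtained a shrinkage estimator of a normal mean vector in two steps. He found the best shrinkage factor when the length of the mean is known, and then replaced that length by its maximum likelihood estimate from the noncentral chi-squared distribution. He showed that the resulting entropy maximizing estimator lies between two positive part Stein estimators, and noted that in dimension at least 6 it improves on the observation under every centred spherical normal prior. The estimate of the noncentrality used there was also studied by Meyer [13] and by Saxena and Alam [15].

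Shrinkage of a $p\times k$ mean matrix began with Efron and Morris [4] and Stein [16], whose estimators are given in closed form. Matsuda and Strawderman [12] showed that for $p\ge k+2$ the Efron–Morris estimator improves on every linear combination of the columns. Matsuda [10] gave an oracle inequality for it, and in [11] he proved the same kind of improvement for Stein's modification when $p\ge3k-1$. The matrix counterpart of the noncentrality has been estimated by decision theoretic methods (Leung and Muirhead [9]), and its likelihood has been expanded asymptotically (Anderson [2]). We know of no study of what Akaike's two steps produce for a matrix. That is the question of this paper.

Let $Z$ be a $p\times k$ matrix, $p>k\ge1$, with independent normal entries of unit variance and mean matrix $\Xi$. Put $\Lambda=\Xi'\Xi$ and $W=Z'Z=U\,\mathrm{diag}(w_i)\,U'$, with $U$ orthogonal and $w_1\ge\dots\ge w_k>0$. Write $\hat\Xi$ for the estimator given by the two steps, and $R(\Xi)=\mathrm E(\hat\Xi-\Xi)'(\hat\Xi-\Xi)$ for its risk matrix. We prove three results.

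**(A)** *The maximum likelihood estimate of $\Lambda$ based on $W$ is unique. It has the form $\hat\Lambda=U\,\mathrm{diag}(\hat\lambda_i)\,U'$ with $\{w_i-p\}^+\le\hat\lambda_i\le\{w_i-p+k\}^+$, and $\hat\Xi=ZW^{-1}\hat\Lambda$. The $j$-th component is retained, that is $\hat\lambda_j>0$, if and only if*

$$C_j:=\frac1{w_1}+\dots+\frac1{w_j}+\frac{p-j}{w_j}<1. \tag{1.1}$$

**(B)** *If $p\ge2k+4$, then $pI-R(\Xi)$ is positive definite for every $\Xi$, and*

$$\operatorname{tr}R(\Xi)\le\sum_{i=1}^k\frac{p\,\ell_i}{p+\ell_i}+k(2k+4), \tag{1.2}$$

*where the $\ell_i$ are the eigenvalues of $\Lambda$. The unbiased estimate of $R(\Xi)-pI$ is non-positive definite almost everywhere if and only if $p\ge2k+4$.*

**(C)** *If $k<p<k+1+\sqrt k$, then $v'R(\Xi)v>p$ for some $\Xi$ and some unit vector $v$.*

The sum in (1.2) is the risk of the best estimator $ZB$ with a constant matrix $B$ chosen in the knowledge of $\Lambda$. By (C), no fixed excess of $p$ over $k$ is enough for all $k$, in contrast to the Efron–Morris estimator. The range $k+1+\sqrt k\le p\le2k+3$ is not settled here.

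The difficulty is that $\hat\Lambda$ is defined implicitly through a Bessel function of matrix argument, while the risk involves the derivatives of $\hat\Lambda$. We use the formula of Kaneko [7] and Forrester [5] to write this function as a limit of Laguerre integrals. The required derivatives then become covariances of monotone functions of positively dependent variables. Positive dependence of random roots has been used before by Dykstra and Hewett [3], and the integrations by parts below are the loop equations of random matrix theory (Johansson [6]).

## 2. Entropy and the shrinkage matrix

For a unit vector $v$, the generalized entropy of the distribution of $Zv$ with respect to $N(\hat\Xi v,I)$ is $-\|(\hat\Xi-\Xi)v\|^2/2$. Its expectation is $-v'R(\Xi)v/2$. Since $Zv$ is minimax with constant risk $p$, the estimator $\hat\Xi v$ is minimax for every $v$ exactly when $R(\Xi)\preceq pI$ for all $\Xi$.

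Put $m=p-k\ge1$. Let $H=(h_1,\dots,h_k)$ be uniformly distributed over the $p\times k$ matrices with orthonormal columns. For $a_i=\sigma_i^2$ define

$$F(a)=\mathrm E\exp\Big(\sum\sigma_iH_{ii}\Big)={}_0F_1\big(p/2;\ \mathrm{diag}(a)/4\big)$$

(Muirhead [14], Theorem 7.4.1). This function is entire and symmetric, and its Taylor coefficients are non-negative. On the orthant $a\ge0$ we put

$$G=2\log F,\qquad u_i=\frac{\partial G}{\partial a_i}>0,\qquad M_{ij}=-\frac{\partial^2G}{\partial a_i\,\partial a_j},\qquad e_i=\frac{a_iM_{ii}}{u_i}.$$

Under the density proportional to $\exp(\sum\sigma_jH_{jj})$ we have

$$\mathrm EH_{ii}=\sigma_iu_i,\qquad \operatorname{Var}H_{ii}=u_i(1-2e_i). \tag{2.1}$$

In particular $e_i\le1/2$.

The first of Akaike's steps is to find the best estimator $ZB(W)$ when $\Lambda$ is known. The risk of such an estimator depends on $\Xi$ only through $\Lambda$. The posterior mean for the uniform distribution on $\{\Xi:\Xi'\Xi=\Lambda\}$ has this form by equivariance, so it is the solution.

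We need it only for $\Lambda=U\,\mathrm{diag}(\lambda_i)\,U'$. Write $Z=(q_1,\dots,q_k)\,\mathrm{diag}(w_i^{1/2})U'$ and $\Xi=H\,\mathrm{diag}(\lambda_i^{1/2})U'$. The posterior density of $H$ is proportional to $\exp(\sum\sigma_iq_i'h_i)$, where $a_i=\sigma_i^2=\lambda_iw_i$. By reflection symmetry and (2.1), the posterior mean of $h_i$ is $\sigma_iu_iq_i$. Thus the best shrinkage matrix is

$$B=U\,\mathrm{diag}\big\{\sigma_iu_i\cdot(\lambda_i/w_i)^{1/2}\big\}\,U'=U\,\mathrm{diag}(\lambda_iu_i)\,U'. \tag{2.2}$$

The two factors in the braces are the matrix versions of Akaike's angle and amplitude factors.

The second step is to estimate $\Lambda$. Let $a_1\ge\dots\ge a_k$ be the eigenvalues of $A=W^{1/2}\Lambda W^{1/2}$. Up to a term free of $\Lambda$, twice the log likelihood of $W$ is $G(a)-\operatorname{tr}W^{-1}A$ ([14], Theorem 10.3.2). We have $\operatorname{tr}W^{-1}A\ge\sum a_i/w_i$, with equality only if one orthogonal matrix diagonalizes both $A$ and $W$ with the eigenvalues in decreasing order (Theobald [17]). The problem is therefore to maximize

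$$G(a)-\sum a_i/w_i,\qquad a\ge0. \tag{2.3}$$

## 3. Maximizing the likelihood

For an integer $N\ge1$ put $\varepsilon=1/(2N)$. On $0<x_1<\dots<x_N$ define

$$f_a(x)=\prod_{l}\Big\{x_l^me^{-\varepsilon x_l}\prod_{j=1}^k(x_l+a_j)\Big\}\prod_{l<l'}(x_{l'}-x_l)^4 .$$

The Laguerre case of Kaneko's formula ([7], [5]) states that

$$F_N(a):=\int f_a\Big/\int f_0={}_1F_1\big(-N;\ p/2;\ -\mathrm{diag}(a)/(4N)\big),$$

with the zonal polynomial definition of ${}_1F_1$. In the zonal series, each coefficient of degree $d$ is that of $F$ multiplied by a number which is bounded by $k^d$ and tends to 1. Hence $F_N\to F$ locally uniformly, with all derivatives.

We shall prove inequalities for $a>0$, with $u_i$, $M$ and $e_i$ formed from $F_N$. They pass to $F$ as $N\to\infty$, and to the closed orthant by continuity.

Let expectations now refer to the density proportional to $f_a$. Put $T_n(s)=\sum_l(x_l+s)^{-n}$ and $T=T_1$, and define

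$$u(s)=2\mathrm ET(s),\qquad K(s)=2\mathrm ET_2(s)=-u'(s),\qquad K_3(s)=2\mathrm ET_3(s),$$

$$\gamma(s,s')=2\operatorname{Cov}(T(s),T(s')),\qquad\gamma(s)=\gamma(s,s).$$

Differentiation under the integral gives

$$u_i=u(a_i),\qquad M=\mathrm{diag}\{K(a_i)\}-\Gamma,\qquad\Gamma=\big(\gamma(a_i,a_j)\big).$$

Each factor $\{(x_{l'}-x_l)^+\}^4$ is totally positive of order two. By the FKG inequality (Karlin and Rinott [8]), two functions which decrease in every $x_l$ therefore have non-negative covariance. Both $T(s)$ and $T(s)-T(s')$, for $s\le s'$, are such functions. So for a bounded decreasing $Y$, the covariance $\operatorname{Cov}(T(s),Y)$ is non-negative and decreases with $s$.

Since $m\ge1$, $f_a$ vanishes on the boundary of its domain. For $Y$ bounded with bounded derivatives, integration by parts gives

$$\mathrm E\Big[Y\sum_l\frac{\partial_l\{\varphi(x_l)f_a\}}{f_a}\Big]=-\mathrm E\sum_l\varphi(x_l)\,\partial_lY. \tag{3.1}$$

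We use two choices of $\varphi$. For $\varphi=1$ the sum on the left is $mT(0)+\sum_jT(a_j)-1/2$. Hence

$$m\,u(0)+\sum_ju(a_j)=1,\qquad \operatorname{Cov}\Big(mT(0)+\sum_jT(a_j),\,Y\Big)=-\mathrm E\sum_l\partial_lY. \tag{3.2}$$

The first identity holds on the closed orthant as well. Taking $Y=T(a_i)$ in the second, we get $m\gamma(0,a_i)+\sum_j\Gamma_{ij}=K(a_i)$. Since $0\le\Gamma_{ij}\le\gamma(0,a_i)$, the $i$-th row sum of $\Gamma$ is at most $(k/p)K(a_i)$. As $\Gamma$ is twice a covariance matrix, diagonal dominance gives

$$0\preceq\Gamma\preceq(k/p)\,\mathrm{diag}\{K(a_i)\}. \tag{3.3}$$

For $\varphi(x)=x/(x+s)$, $s>0$, the sum on the left of (3.1) is

$$\mathcal A=2sT^2-sT_2+(m+\varepsilon s)T+\sum_jP_j-\frac12,\qquad P_j=\sum_l\frac{x_l}{(x_l+s)(x_l+a_j)}. \tag{3.4}$$

We introduce the probability average

$$\langle g\rangle=\frac2{u(s)}\,\mathrm E\sum_l\frac{g(x_l)}{x_l+s}.$$

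For $y=s/(x+s)$ it gives $\langle y\rangle=sK/u$ and $\langle y^2\rangle=s^2K_3/u$. Put $\omega(s)=1/u(s)$ and $\delta(s)=\omega(s)-su(s)$. The equation $\mathrm E\mathcal A=0$ becomes

$$\delta(s)=m+\varepsilon s+\sum_j\Big\langle\frac{x}{x+a_j}\Big\rangle-\eta(s),\qquad \eta(s)=\langle y\rangle-\frac{2s\gamma(s)}{u(s)}. \tag{3.5}$$

At the points $s=a_i$ this is the system of differential equations which characterizes the above ${}_1F_1$ ([14], Section 7.5), so it also verifies the normalization of Kaneko's formula.

As functions of $a$, write $\omega_i=1/u_i$, $\lambda_i=a_iu_i$ and $\delta_i=\omega_i-\lambda_i$. At $s=a_i$ the term $j=i$ in (3.5) equals $1-\langle y\rangle$. Each of the other terms lies in $[0,1]$. Letting $N\to\infty$, we obtain for distinct $a_j$

$$\delta_i=m+(1-2e_i)+\sum_{j\ne i}\omega_i\,\frac{\lambda_i-\lambda_j}{a_i-a_j}, \tag{3.6}$$

and, using $e_i\le1/2$, for all $a$

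$$m\le\delta_i\le p-2e_i. \tag{3.7}$$

Since $\eta\le1$, (3.5) also gives $\delta(s)\ge0$, that is $u(s)\le s^{-1/2}$. At $s=4/u_i^2>a_i$ the convex function $u$ is thus at most $u_i/2$, which forces $K(a_i)\ge u_i^3/8$. With (3.3) we get

$$M\succeq\frac m{8p}\,\mathrm{diag}(u_i^3). \tag{3.8}$$

We can now prove (A). By (3.8), $G$ is strictly concave. Since $G(a)\le2\sum a_i^{1/2}$, the function (2.3) has exactly one maximizer $a$. By symmetry its coordinates are ordered like the $w_i$, and they are equal where the $w_i$ are equal. Hence $\hat\Lambda$ is unique and $\hat\lambda_i=a_i/w_i$.

If $r$ coordinates of $a$ are positive, the likelihood equations are

$$u_i=1/w_i\quad(i\le r),\qquad u_i\le1/w_i\quad(i>r).$$

For $i\le r$ the quantities $\omega_i$, $\lambda_i$, $\delta_i$ are therefore $w_i$, $\hat\lambda_i$, $w_i-\hat\lambda_i$. Substitution in (2.2) gives $\hat\Xi=ZW^{-1}\hat\Lambda$.

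To find $r$, note that $C_{j+1}-C_j=(p-j)(1/w_{j+1}-1/w_j)\ge0$. Suppose first that $r<k$, and let $1/t$ be the common value of $u_{r+1},\dots,u_k$. For finite $N$ these coincide with $u(0)$, so the first identity in (3.2) gives, in the limit,

$$\sum_{j\le r}\frac1{w_j}+\frac{p-r}t=1. \tag{3.9}$$

Strict concavity and symmetry imply $u_i<u_j$ whenever $a_i>a_j$. Hence $w_r>t\ge w_{r+1}$, and (3.9) gives $C_r<1\le C_{r+1}$; the conditions with index $r$ are omitted when $r=0$. It also gives $m+1\le t\le p$.

If $r=k$, we use $u(0)-u(a_k)\ge a_kK(a_k)\ge a_ku_k^3/8$. Then (3.2) gives $C_k<1$ in the limit. This proves (1.1).

The bounds on $\hat\lambda_i$ follow from (3.7) for $i\le r$, and from $w_i\le t\le p$ for $i>r$. The proof of (A) is complete.

## 4. Analysis of the shrinkage factors

In this section we assume $m\ge5$ and put $\kappa=1+(k-1)/(27m)$. We show that the following inequalities hold on the closed orthant:

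$$\delta_j-\delta_i\le\min\{e_i,\ \log(\omega_i/\omega_j)\}\qquad\text{if }a_i>a_j, \tag{4.1}$$

$$e_i\ge\frac56\cdot\frac{\lambda_i}{\omega_i+\lambda_i+1}, \tag{4.2}$$

$$u_i^3(M^{-1})_{ii}\le\frac{\omega_i+\lambda_i+1}{\omega_i}\Big\{1+\frac{p\kappa}{m(\lambda_i+m+1)}\Big\}. \tag{4.3}$$

Again it is enough to treat finite $N$ and $a>0$. Let $s\ge\min_ja_j$. We apply the second identity in (3.2) to $Y=T(s)$ and $Y=T_2(s)$. The monotonicity of $\operatorname{Cov}(T(\cdot),Y)$ then gives

$$m\gamma(0,s)\le K,\qquad(m+1)\gamma(s)\le K,\qquad(m+1)\operatorname{Cov}(T,T_2)\le K_3. \tag{4.4}$$

For the proof of (4.1) we regard (3.5) as a function of $s$, with $a$ fixed. The weights defining $\langle\cdot\rangle$ have a likelihood ratio which increases with $x$ as $s$ increases. So each $\langle x/(x+a_j)\rangle$ increases with $s$, and $\delta+\eta$ is increasing. By (4.4) we have $\eta\ge0$, and by definition $\eta(a_i)\le e_i$. This gives $\delta_j-\delta_i\le e_i$.

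Next we differentiate the two parts of $\eta$. For the first,

$$s\frac d{ds}\langle y\rangle=\langle y\rangle-2\langle y^2\rangle+\langle y\rangle^2\le\langle y\rangle-\langle y^2\rangle .$$

For the second, $\gamma'=-4\operatorname{Cov}(T,T_2)$, so that

$$\gamma+s\gamma'=\operatorname{Cov}(T,\,2T-sT_2)-3s\operatorname{Cov}(T,T_2).$$

The function $2T-sT_2$ decreases in every $x_l$. Hence (4.4) gives $\gamma+s\gamma'\ge-3sK_3/(m+1)$. As $1/u$ increases with $s$,

$$s\frac d{ds}\frac{2s\gamma}{u}\ge\frac{2s}u(\gamma+s\gamma')\ge-\frac6{m+1}\langle y^2\rangle\ge-\langle y^2\rangle .$$

It follows that $s\eta'\le\langle y\rangle=s(\log\omega)'$. Thus $\delta+\log\omega$ is increasing for $s\ge\min_ja_j$, and (4.1) is proved.

Written out at $s=a_i$, the inequality $(\delta+\log\omega)'\ge0$ reads

$$K(a_i)\ge\frac{u_i^2}{\omega_i+\lambda_i+1}. \tag{4.5}$$

By (4.4), $M_{ii}=K(a_i)-\gamma(a_i)\ge(5/6)K(a_i)$. This gives (4.2).

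For (4.3) we need a better bound on $\gamma(a_i)$. Put $s=a_i$, so that $P_i=T-sT_2$. We use (3.1) with $\varphi=x/(x+s)$ and $Y=T$:

$$4s\operatorname{Cov}(T^2,T)-4s\operatorname{Cov}(T_2,T)+(m+1+\varepsilon s)\gamma+2\sum_{j\ne i}\operatorname{Cov}(P_j,T)=K-sK_3. \tag{4.6}$$

We have $\operatorname{Cov}(T^2,T)-\mathrm ET\operatorname{Var}T=\mathrm E\{T(T-\mathrm ET)^2\}\ge0$, so the first term is at least $\lambda_i\gamma$. By (4.4) the second term is at least $-sK_3$.

For the last sum put $g=(sa_j)^{1/2}$. When $x<g$, the inequality of the arithmetic and geometric means gives

$$\frac d{dx}\,\frac{x}{(x+s)(x+a_j)}=\frac{g^2-x^2}{(x+s)^2(x+a_j)^2}\le\frac{g-x}{(x+g)^3}\le\frac1{27x^2}.$$

When $x\ge g$ the derivative is non-positive. Thus $P_j+T(0)/27$ is decreasing, and

$$2\operatorname{Cov}(P_j,T)\ge-\frac{\gamma(0,s)}{27}\ge-\frac K{27m}.$$

Inserting these bounds in (4.6), we obtain

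$$(\lambda_i+m+1)\,\gamma(a_i)\le\kappa K(a_i). \tag{4.7}$$

Finally let $\Pi$ be the matrix with entries $\Gamma_{ij}/\{K(a_i)K(a_j)\}^{1/2}$. By (3.3) its eigenvalues lie in $[0,k/p]$, so $(I-\Pi)^{-1}\preceq I+(p/m)\Pi$. Therefore

$$K(a_i)(M^{-1})_{ii}\le1+\frac pm\cdot\frac{\gamma(a_i)}{K(a_i)}.$$

Together with (4.5) and (4.7) this gives (4.3).

## 5. Evaluation of the risk

Put $\rho_i=\hat\lambda_i/w_i$ and $\tau_i=w_i-\hat\lambda_i$. Write $\rho[i,j]=(\rho_i-\rho_j)/(w_i-w_j)$, and define $\tau[i,j]$ in the same way. Stein's identity, in the matrix form given by Matsuda ([11], Theorem 3.1), is $R(\Xi)=pI+\mathrm E\{U\,\mathrm{diag}(D_i)\,U'\}$, where

$$D_i=w_i(1-\rho_i)^2-2p(1-\rho_i)+4w_i\frac{\partial\rho_i}{\partial w_i}+2\sum_{j\ne i}w_j\,\rho[i,j]. \tag{5.1}$$

Equivalently,

$$w_iD_i=\tau_i^2-2(m-1)\tau_i-4w_i\frac{\partial\tau_i}{\partial w_i}-2\sum_{j\ne i}w_i\,\tau[i,j]. \tag{5.2}$$

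Our estimator is not smooth, so we check that the identity applies. The likelihood equations are unchanged if each $w_i$ is replaced by $\max(w_i,1)$. By (3.7) we have $1/u_i\le p+a_i^{1/2}$, and at the maximizer $a_i\le w_i^2$. Thus (3.8) shows that the maximizer of (2.3), and hence $\rho$, is a locally Lipschitz function of $w$, with a constant bounded by a polynomial in $w_1$. By symmetry the same bound holds for $\rho[i,j]$.

The matrices $Z$ with a zero or a repeated singular value form a set of codimension at least two, which almost every line parallel to a coordinate axis avoids. So $\hat\Xi$ is weakly differentiable with polynomially bounded derivatives, as required. By completeness, $U\,\mathrm{diag}(D_i)\,U'$ is the only unbiased estimate of $R-pI$, up to null sets. We may assume below that the $w_i$ are distinct and that no $C_j$ equals 1, so that $r$ is locally constant.

Suppose that $q=p-2k-4\ge0$. Then $m\ge k+4\ge5$. We show that

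$$D_i\le-pq/w_i\quad(i\le r),\qquad D_i\le w_i-2p+2k\quad(i>r). \tag{5.3}$$

Let $i>r$. For $j\le r$, (4.1) gives $t-\tau_j\le\log(w_j/t)\le(w_j-t)/t$. Hence

$$w_j\,\rho[i,j]=\frac{\hat\lambda_j}{w_j-w_i}\le\frac{\hat\lambda_j}{w_j-t}=1+\frac{t-\tau_j}{w_j-t}\le1+\frac1t .$$

For $j>r$ we have $\rho[i,j]=0$. Since $t>k$, the second inequality in (5.3) follows from (5.1).

Now let $i\le r$. Write $e=e_i$ and $L=2\hat\lambda_i+p+1$, so that $w_i+\hat\lambda_i+1\le L$. We bound the terms of (5.2) in turn.

The function $\tau^2-2(m-1)\tau$ increases for $\tau\ge m$, and $2(m-1)=p+q+2$. By (3.7) and $e\le1/2$,

$$\tau_i^2-2(m-1)\tau_i\le-(p-2e)(q+2+2e)\le-pq-2p-(4k+2)e .$$

Let $M_r$ be the leading $r\times r$ block of $M$. Differentiation of the likelihood equations gives

$$\frac{\partial\tau_i}{\partial w_i}=1+\rho_i-u_i^3(M_r^{-1})_{ii}.$$

We have $(M_r^{-1})_{ii}\le(M^{-1})_{ii}$ and $2(\hat\lambda_i+m+1)=L+m-k+1\ge L+5$. Hence (4.3) gives

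$$-4w_i\frac{\partial\tau_i}{\partial w_i}\le4+\beta\,\frac L{L+5},\qquad\beta=\frac{8p\kappa}m .$$

For the divided differences we claim that $-w_i\tau[i,j]\le1+e$. If $j<i$, (4.1) gives

$$-w_i\tau[i,j]\le\frac{w_i\log(w_j/w_i)}{w_j-w_i}\le1 .$$

If $i<j\le r$, put $h=\log(w_i/w_j)$. Then (4.1) gives

$$-w_i\tau[i,j]\le\frac{\min(e,h)}{1-\exp(-h)}\le\min(e,h)\Big(1+\frac1h\Big)\le1+e .$$

If $j>r$, then $-\tau[i,j]=\hat\lambda_i/(w_i-w_j)-1$ increases with $w_j$. We may therefore replace $w_j$ by $t=\omega_j=\delta_j$, and the preceding argument applies.

Adding the three bounds, we get

$$w_iD_i+pq\le-2(m-1)-(2k+4)e+\beta\,\frac L{L+5}. \tag{5.4}$$

Since $k\le m-4$, we have $\beta\le(224/27)(2-4/m)$. For $m\ge7$ this is at most $2(m-1)$, so the right-hand side of (5.4) is negative.

The remaining cases are $(p,k)=(6,1),(7,1),(8,2)$. In each of them

$$\beta\le\tfrac65\cdot2(m-1),\qquad\beta\le2(m-1)+\tfrac85 .$$

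If $L\le25$, the first bound shows that the right-hand side of (5.4) is non-positive. If $L>25$, then (4.2) gives $e\ge(5/12)(1-9/25)=4/15$. Thus $(2k+4)e\ge8/5$, and the second bound gives the same conclusion. This proves (5.3).

Define $\psi(w)=p^2/w$ for $w\ge p$ and $\psi(w)=2p-w$ for $w<p$. This function is convex, and $\psi(w)\le p^2/w$. For $i>r$ we have $w_i\le p$ and hence $\psi(w_i)\ge p$. So (5.3) implies $D_i\le-(q/p)\psi(w_i)$ for every $i$.

On the event $w_1<p$, which has positive probability, $r=0$ and every $D_i$ is negative. Therefore $pI-R(\Xi)$ is positive definite. The function $\operatorname{tr}\psi(W)$ is convex and $\mathrm EW=pI+\Lambda$, so Jensen's inequality gives

$$\operatorname{tr}R(\Xi)\le pk-\sum_i\frac{pq}{p+\ell_i}.$$

This implies (1.2).

To complete the proof of (B), let $k<p\le2k+3$. The first terms of the series for $F$ give

$$G(a)=\frac{\sum a_i}p-\frac{p\sum a_i^2-(\sum a_i)^2}{2p^2(p+2)(p-1)}+O(\|a\|^3).$$

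Each $a>0$ is the maximizer for the data $w_i=1/u_i(a)$, and by (3.8) this correspondence is a diffeomorphism onto an open set. Put $\theta=(p+2)(p-1)/p^2\ge1$. As $a\to0$ we have

$$w_i\to p,\qquad\rho_i\to0,\qquad w_i\frac{\partial\rho_i}{\partial w_i}\to\theta\Big(1+\frac1m\Big),\qquad w_j\,\rho[i,j]\to\theta .$$

Consequently

$$D_i\to\theta\,(2k+2+4/m)-p .$$

The limit is positive for $p\le2k+2$. For $p=2k+3$ it exceeds $\theta(p-1+4/p)-p=(p^2+6p-8)/p^3>0$. Thus the unbiased estimate is positive definite on a non-empty open set, and (B) is proved.

For the proof of (C), let $\Xi=c\,\Xi_0$ with $c\to\infty$, where $\Xi_0$ has distinct positive singular values. The correction $g(Z)=Z-\hat\Xi=ZU\,\mathrm{diag}(\tau_i/w_i)\,U'$ is bounded, because $0\le\tau_i\le\min(w_i,p)$. We may therefore restrict attention to $\|Z-\Xi\|\le c^{1/2}$, with an exponentially small error.

On this set $r=k$ for large $c$, and $\hat\lambda_i=w_i+O(1)$. The $w_i$, their differences and the $\sigma_i$ all have order $c^2$. Laplace's method, applied to the density in (2.1), gives $\operatorname{Var}H_{ii}\le\mathrm E(1-H_{ii})^2=O(c^{-4})$. Hence $1-2e_i=O(c^{-2})$, and (3.6) becomes

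$$\tau_i=\tau_i^0+O(c^{-2}),\qquad\tau_i^0=m+\sum_{j\ne i}\frac{w_i}{w_i+w_j}.$$

Let $g^0$ be the correction defined by the $\tau_i^0$. It is homogeneous of degree $-1$ and smooth near $\Xi_0$, and $g-g^0=O(c^{-3})$. We expand $g^0$ to first order about $\Xi$ in the formula

$$R-pI=\mathrm E\{g'g-g'(Z-\Xi)-(Z-\Xi)'g\}.$$

This shows that $c^2(R-pI)$ converges to the matrix with eigenvalues $D_i^0$, given by (5.2) for $\tau^0$ at the eigenvalues $w_i$ of $\Xi_0'\Xi_0$.

Now let $w_1\to\infty$ with the other $w_j$ fixed. Then

$$\tau_1^0\to p-1,\qquad w_1\frac{\partial\tau^0_1}{\partial w_1}\to0,\qquad\sum_{j\ge2}\tau_j^0\to(k-1)m+\frac{(k-1)(k-2)}2 .$$

It follows that

$$w_1D_1^0\to-(p-1)(p-3)+2(k-1)m+(k-1)(k-2)=k-(m-1)^2 .$$

The limit is positive when $p<k+1+\sqrt k$. Choosing first $\Xi_0$ and then $c$, we obtain (C).

## 6. Discussion

For $k=1$ the rule (1.1) is Akaike's threshold $w>p$. For a matrix the threshold adapts to the components already retained. By (3.9), after $r$ components the next must exceed

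$$\frac{p-r}{1-\sum_{j\le r}1/w_j},$$

which lies between $p-r$ and $p$. A very large component thus removes one degree of freedom, while a component which barely passes its threshold leaves it nearly unchanged. Neither the rank nor the threshold requires the evaluation of a Bessel function.

The bound (1.2) shows that the estimator adapts to a mean matrix of low rank, without any normal prior or unbiased estimate having been used in its construction. The Efron–Morris estimator satisfies the same bound with $2k+2$ in place of $2k+4$ (Matsuda [10]), and we do not claim that the present estimator dominates it.

The constant in $p\ge2k+4$ cannot be improved by a pointwise bound on the unbiased estimate of risk. The obstruction which we exhibited occurs when all the $w_i$ are close to $p$, and for large $k$ this is a rare event. The exact boundary of minimaxity, which is at least $k+1+\sqrt k$, may therefore be well below $2k+4$. Locating it will require an argument which averages over the distribution of $W$.
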